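# Wasserstein Minimax Control Without a Simulator: Regret Is Logarithmic If the Current Input Is Hidden and Linear If It Is Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear quadratic regulator (LQR) with a Wasserstein penalty can be learned by Q-learning if a simulator lets the designer choose the disturbance. We study the same game on the plant itself. All three system matrices are unknown, no stabilizing gain is given, and the unobserved disturbance follows distributions chosen by an adversary. For every sufficiently large penalty $\lambda$, we determine the order of the minimax regret over $T$ steps. It is $\Theta(\log T)$ if the adversary sees the whole past but not the current input, and $\Theta(T/\lambda)$ if it also sees the current input. With a known model, these two games have the same long-run value. The upper bounds use a generic asymmetry of the disturbance samples, which cannot be dispensed with. The lower bounds hold for centered samples and model sets with nonempty interior.

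## 1 Introduction

A controller tuned to an empirical disturbance distribution can perform poorly when that distribution is wrong. Wasserstein minimax control guards against this by letting an adversary replace the distribution at every step, at a price proportional to the squared Wasserstein distance. For a known linear system with quadratic costs, a Riccati equation solves the game (Yang, 2021; Kim and Yang, 2021). For an unknown system, Zhao and You (2023) reduce it to a deterministic game and learn the minimax controller by Q-learning. Their method needs a simulator that accepts any disturbance. On a physical plant the disturbance is neither chosen nor measured, and the adversary also produces the training data.

Online control of unknown linear systems has been studied under other disturbance models. With independent Gaussian noise, the optimal regret has order $\sqrt T$ up to logarithms (Abbasi-Yadkori and Szepesvári, 2011; Simchowitz and Foster, 2020), and logarithmic rates need structural knowledge of the model (Cassel et al., 2020; Liu, 2026). Hazan et al. (2020) obtain sublinear regret for bounded disturbances that do not react to the controller. Minimax adaptive control allows unbounded, reactive disturbances (Didinsky and Başar, 1994; Rantzer, 2021, 2026; Renganathan et al., 2023). It corresponds to a nominal distribution concentrated at zero, for which any controller with a small enough $\ell_2$ gain attains the long-run value. With a nondegenerate nominal distribution, a persistent error in the gain costs linear regret. Finally, Lu et al. (2024) show that losing the simulator can cause linear regret in finite robust Markov decision processes, because some states are never visited in training.

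This work determines when the guarantee of the minimax controller can be earned without a simulator. The answer depends on a distinction that is immaterial for a known model. The adversary of Kim and Yang (2021) does not see the current input, whereas that of Zhao and You (2023) does. We prove that the minimax regret is logarithmic in the first case and linear in the second.

The main difficulty is that the adversary can make one model look like another. If it sees a probing input, it can cancel its effect at a cost proportional to the probing energy. If it does not, it can only bury the probe in noise. The least favorable distribution has finitely many atoms, so the controller can decode and subtract the equilibrium noise, and any remaining noise must be paid for. Probes with total energy $O(\log T)$ then suffice.

Section 2 states the online problem and solves the game for a known model. Section 3 gives the learning algorithm and its regret bounds. Section 4 proves the lower bounds. Section 5 examines the assumptions through examples, and Section 6 concludes.

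## 2 Online Wasserstein minimax control

This section defines the regret and expresses it through the deviations of the two players from equilibrium.

### 2.1 Problem formulation

Consider the system
$$
x_{k+1}=Ax_k+Bu_k+Ew_k,\qquad x_0=0, \tag{1}
$$
with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$ and $w_k\in\mathbb R^d$. The model $\theta=(A,B,E)$ is an unknown element of a known compact set $\mathcal M$. We are given samples $v^1,\dots,v^N\in\mathbb R^d$ with empirical distribution $\nu$, mean $\bar w$ and covariance $\Sigma$. Write $\tilde v^j=v^j-\bar w$.

A policy $\pi$ draws $u_k$ from a Borel kernel given the history $h_k=(x_0,u_0,\dots,x_k)$. An adversary $\gamma$ knows $\theta$ and $\pi$, and selects the conditional distribution $\mu_k$ of $w_k$ given $(h_k,u_k)$. We call it

- **blind** if $\mu_k=\gamma_k(h_k)$;
- **aware** if $\mu_k=\gamma_k(h_k,u_k)$.

Wang et al. (2025) draw the same distinction for learning from independent samples.

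Let $W$ be the Wasserstein distance of order two and let $Q,R\succ0$. The cost is
$$
J_T(\pi,\theta,\gamma)=\mathbb E\sum_{k=0}^{T-1}\big[x_k^\top Qx_k+u_k^\top Ru_k-\lambda W^2(\mu_k,\nu)\big].
$$
The only restriction on the size of the disturbance is that the expected penalty over the $T$ steps is finite.

Let $\rho(\theta)$ be the long-run average value of the game when $\theta$ is known. It is computed in Lemma 1. The regret is
$$
\mathrm{Reg}_T(\pi)=\sup_{\theta\in\mathcal M}\ \sup_\gamma\ \big[J_T(\pi,\theta,\gamma)-T\rho(\theta)\big].
$$
We write $\mathrm{Reg}^{\rm b}_T$ or $\mathrm{Reg}^{\rm a}_T$ when $\gamma$ ranges over blind or aware adversaries. Thus the expected quadratic cost is at most
$$
T\rho(\theta)+\lambda\sum_{k<T}\mathbb E\,W^2(\mu_k,\nu)+\mathrm{Reg}_T(\pi).
$$
The first two terms are, up to a constant, the guarantee of the minimax controller that knows the model.

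### 2.2 The minimax controller and its atoms

**Assumption 1.** For every $\theta\in\mathcal M$, the pair $(A,B)$ is stabilizable, $E$ has full column rank, and $(A+BK^\circ,E)$ is controllable, where $K^\circ$ is the LQR gain of $(A,B,Q,R)$.

**Assumption 2.** The samples are distinct, $\Sigma\succ0$, and every linear map that permutes $\tilde v^1,\dots,\tilde v^N$ is orthogonal.

The controllability condition is automatic if $E$ is invertible. Section 5 shows that Assumption 2 holds almost surely for $N\ge d+2$ independent samples from a density.

Throughout, $c$ and $C$ are positive constants that depend only on $(\mathcal M,Q,R,\nu)$ and may change between occurrences. They do not depend on $\lambda$ or $T$. We take $\lambda\ge\lambda_0$, where $\lambda_0\geq1$ depends on the same data and is increased finitely many times. We write $\|y\|_H^2=y^\top Hy$.

Consider the equations
$$
\begin{aligned}
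&\Gamma=(I-EE^\top P/\lambda)^{-1},\qquad H=R+B^\top P\Gamma B,\qquad K=-H^{-1}B^\top P\Gamma A,\\
&P=Q+K^\top RK+(A+BK)^\top P\Gamma(A+BK),\\
&g=(A+BK)^\top(P\Gamma E\bar w+\Gamma^\top g),\qquad r=-H^{-1}B^\top(P\Gamma E\bar w+\Gamma^\top g).
\end{aligned}\tag{2}
$$
They involve the model only through
$$
\phi=(A,\ B,\ EE^\top,\ E\bar w).
$$
Define $V(x)=x^\top Px+2g^\top x$, $\kappa(x)=Kx+r$, $S=\lambda I-E^\top PE$, and
$$
w^\star(x,u,v)=v+S^{-1}E^\top\big(P(Ax+Bu+Ev)+g\big).
$$
The next lemma restates the solution of Kim and Yang (2021) in the form we need.

**Lemma 1.** *Under Assumption 1, the following statements hold for $\lambda\ge\lambda_0$.*

*(a) Equations (2) have a solution that is smooth in $(\phi,1/\lambda)$ near $\phi(\mathcal M)\times[0,1/\lambda_0]$ and equals the LQR solution at $1/\lambda=0$. It satisfies $P\succeq cI$ and $S\succeq\lambda I/2$.*

*(b) There is a number $\rho(\theta)$, smooth in $(\theta,1/\lambda)$, such that for all $(x,u)$ and every square-integrable pair $(w,v)$ with $v\sim\nu$,*
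$$
\begin{aligned}
&x^\top Qx+u^\top Ru+\mathbb E\big[V(Ax+Bu+Ew)-\lambda\|w-v\|^2\big]\\
&\qquad=\rho(\theta)+V(x)+\|u-\kappa(x)\|_H^2-\mathbb E\|w-w^\star(x,u,v)\|_S^2 .
\end{aligned}\tag{3}
$$
*If $\bar w=0$, then $g=0$, $r=0$ and $\rho=\operatorname{tr}(E^\top P\Gamma E\Sigma)$.*

**Proof.** At $1/\lambda=0$, the equation for $P$ is the LQR Riccati equation. Its derivative in $P$ is $X\mapsto X-(A+BK^\circ)^\top X(A+BK^\circ)$, which is invertible because $A+BK^\circ$ is stable. The linear equation for $g$ is invertible for the same reason. The implicit function theorem and compactness give (a).

For (b), put $y=Ax+Bu+Ev$. Completing the square in $w$ gives
$$
V(Ax+Bu+Ew)-\lambda\|w-v\|^2
=y^\top P\Gamma y+2g^\top\Gamma y+g^\top\Gamma EE^\top g/\lambda-\|w-w^\star\|_S^2 .
$$
Take expectations, add the stage cost, and complete the square in $u$. By (2), the remaining quadratic and linear terms in $x$ equal $V(x)$. The constant term defines $\rho$. ∎

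Identity (3) and Lemma 4 below show that the $T$-step value for a known model is $T\rho(\theta)+O(1)$ against either type of adversary.

A subscript $\theta$ indicates the model to which a quantity belongs, and a subscript $*$ indicates the true model. The disturbance $w^\star$ leads to the next state
$$
a_\theta(x,u,v)=\Gamma\big(Ax+Bu+Ev+EE^\top g/\lambda\big).
$$
We call the points of $\mathcal A_\theta(x,u)=\{a_\theta(x,u,v^j):1\le j\le N\}$ the *atoms* of $\theta$.

For the analysis, draw $(w_k,v_k)$ from an optimal coupling of $(\mu_k,\nu)$. Such couplings can be selected measurably (Villani, 2009, Corollary 5.22). Then $v_k\sim\nu$ is independent of $(h_k,u_k)$ and of the earlier $v$'s. Define the adversary's deviation by
$$
e_k=x_{k+1}-a_*(x_k,u_k,v_k)=E_*\big(w_k-w^\star(x_k,u_k,v_k)\big),\qquad \mathcal D=\mathbb E\sum_{k<T}\|e_k\|^2 .
$$
If $\|u_k\|\le C(1+\|x_k\|)$, all second moments are finite. Since $V$ is bounded below, summing (3) gives
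$$
J_T-T\rho(\theta_*)\le C\,\mathbb E\sum_{k<T}\|u_k-\kappa_*(x_k)\|^2-c\lambda\mathcal D+C. \tag{4}
$$
It therefore suffices to bound the total control error by $C(\mathcal D+\log T)$.

## 3 The online learning method and its regret

The algorithm combines four classical devices: exponential weights (Freund and Schapire, 1997), switching among finitely many gains (Fu and Barmish, 1986), random inputs as instruments (as in Hazan et al., 2020), and decision-directed removal of a finite-alphabet signal (Lucky, 1966).

### 3.1 Online learning algorithm

Time is divided into blocks of $\ell$ steps. We first fix the design quantities.

*Block length and safety gains.* The LQR closed loops on $\mathcal M$ are uniformly exponentially stable, and $\Gamma=I+O(1/\lambda)$. By compactness, there are $\ell\ge n+2$ and gains $K^1,\dots,K^M$ such that, for every $\theta\in\mathcal M$,
$$
\|(\Gamma_\theta(A_\theta+B_\theta K))^\ell\|\le\tfrac12 \tag{5}
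$$
holds for $K=K_\theta$ and for at least one $K\in\{K^1,\dots,K^M\}$.

*Safety radius.* The gains, offsets and probes used below lie in fixed bounded sets. Consider a block with gain $K$, initial state $x$ and final state $x^+$. Let $\mathsf d$ be the sum of $\|e_k\|^2$ over the block and put $F=\Gamma_*(A_*+B_*K)$. There is $C_0\ge1$, valid for every true model, such that
$$
x^+=F^\ell x+\omega,\qquad \|F^\ell\|^2\le C_0,\qquad\|\omega\|^2\le C_0(1+\mathsf d). \tag{6}
$$
Set $\beta=4C_0$ and $D^2=36\beta^MC_0$.

*Cells.* By Assumption 1 and compactness, there is $\delta_0>0$ with the following property. Whenever $\|K-K_\theta\|\le\delta_0$, the controllability matrix of $(\Gamma_\theta(A_\theta+B_\theta K),\Gamma_\theta E_\theta)$ has a right inverse of norm at most $C$. Partition $\mathcal M$ into finitely many Borel cells so small that $K_\theta$ varies by at most $\delta_0$ on each. By Lemma 1(a), the partition can be chosen independently of $\lambda$.

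*Prior.* Let $p_1$ be the mixture, with weights $2^{-l}$, of uniform distributions on maximal $2^{-l}$-separated subsets of $\mathcal M$, for $l\ge1$. For $T\ge2$, every ball of radius $T^{-1/2}$ centered in $\mathcal M$ has mass at least $T^{-C}$.

*Decoder.* Choose $s>0$ so that the atoms of each model are at least $4s$ apart. Put
$$
\chi(y)=y\min\{1,(2-\|y\|/s)_+\},\qquad
\psi_\theta(y;x,u)=\sum_{j=1}^N\chi\big(y-a_\theta(x,u,v^j)\big).
$$
The map $\psi_\theta$ is Lipschitz in $y$. It equals $y-a$ within distance $s$ of an atom $a$, and
$$
\|\psi_\theta(y;x,u)\|\le\min\{2s,\operatorname{dist}(y,\mathcal A_\theta(x,u))\}.
$$

---

**Algorithm 1** (Online minimax control)

**Input:** $\mathcal M$, $\lambda$, the samples, probe sizes $\varepsilon_i\in(0,1]$, and a weight $\eta\in[0,1]$.

**Initialize** $i=1$, $j=1$ and $\hat B_1=0$. For each block, with initial state $x$, proceed as follows.

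1. If $\|x\|>D$, run a *safety block*. Apply $u_k=K^jx_k$ for $\ell$ steps. If the final state has norm above $\frac34\|x\|$, advance $j$ cyclically in $\{1,\dots,M\}$.

2. Otherwise run the $i$-th *learning block*.

   (a) Select the first cell of largest $p_i$-mass. Let $(K_i,r_i)$ be the conditional mean of $(K_\theta,r_\theta)$ on that cell.

   (b) Apply $u_k=\bar u_k:=K_ix_k+r_i$. At the last step of the block, add the probe $\varepsilon_i\zeta_i$, where $\zeta_i$ is drawn uniformly from $\{-1,1\}^m$.

   (c) Compute
   $$
   L_i(\theta)=\min\Big\{1,\sum_{k\in\text{block}}\operatorname{dist}^2\big(x_{k+1},\mathcal A_\theta(x_k,u_k)\big)\Big\},
   $$
   $$
   f_i(\theta)=L_i(\theta)+\eta\min\{1,\|B_\theta-\hat B_i\|^2\},
   $$
   and set $p_{i+1}(\mathrm d\theta)\propto e^{-f_i(\theta)}p_i(\mathrm d\theta)$.

   (d) With $k$ the last step of the block, set
   $$
   Y_i=\frac1{\varepsilon_i}\Big(\int\psi_\theta(x_{k+1};x_k,\bar u_k)\,p_i(\mathrm d\theta)\Big)\zeta_i^\top,\qquad \hat B_{i+1}=\frac1i\sum_{l\le i}Y_l .
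   $$
   Increase $i$ by one.

---

The algorithm does not need to know $T$.

### 3.2 Regret analysis

Assumptions 1 and 2 are in force in this subsection. Sums over $i$ run over the learning blocks completed by time $T$. Whether a block is counted is known at its start, so conditional expectations may be taken inside these sums. Let $\mathbb E_i$ denote conditional expectation at the start of learning block $i$. Let $\mathsf d_i$ be the sum of $\|e_k\|^2$ over that block, and put $\bar L_i=\int L_i\,\mathrm dp_i$.

The first lemma shows that the atoms and the input matrix determine the controller.

**Lemma 2.** *For every $\theta$ in the cell selected in learning block $i$,*
$$
\|\phi_\theta-\phi_*\|^2\le C\,\mathbb E_i[L_i(\theta)+\mathsf d_i]+C\|B_\theta-B_*\|^2, \tag{7}
$$
$$
\|\phi_\theta-\phi_*\|^2\le C\varepsilon_i^{-2}\,\mathbb E_i[L_i(\theta)+\mathsf d_i]. \tag{8}
$$

**Proof.** Each choice of $\ell$ samples and of $\zeta_i$ determines an *ideal path* $\xi_0,\dots,\xi_\ell$. It starts at the actual initial state of the block and follows the same control law, with every $e_k$ set to zero. Let $\delta$ be the largest distance from a next state to the corresponding atoms of $\theta$, over all transitions of all ideal paths.

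Each choice has conditional probability $N^{-\ell}2^{-m}$. The actual path lies within $C\sqrt{\mathsf d_i}$ of the ideal path for the realized choice. Hence
$$
\min\{1,\delta^2\}\le C\,\mathbb E_i[L_i(\theta)+\mathsf d_i]. \tag{9}
$$
Since $\phi(\mathcal M)$ is bounded, we may assume that $\delta$ is below a small constant, in particular that $\delta<s$.

At a step without a probe, the atoms of $\theta$ are $F_\theta\xi+b_\theta+G_\theta\tilde v^j$, where
$$
F_\theta=\Gamma_\theta(A_\theta+B_\theta K_i),\qquad G_\theta=\Gamma_\theta E_\theta,\qquad b_\theta=a_\theta(0,r_i,\bar w).
$$
Write $\Delta F=F_\theta-F_*$, and similarly for other quantities.

The $N$ true atoms are $4s$-separated, and each lies within $\delta$ of an atom of $\theta$. They are therefore matched by a permutation $\tau$, which may depend on the state. Averaging over the matched pairs gives, at every ideal state $\xi_t$ with $t\le n$,
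$$
\|\Delta F\,\xi_t+\Delta b\|\le\delta,\qquad \|G_*\tilde v^j-G_\theta\tilde v^{\tau(j)}\|\le2\delta. \tag{10}
$$

Since $G_\theta$ has a bounded left inverse, some linear map sends each $\tilde v^j$ to within $C\delta$ of $\tilde v^{\tau(j)}$. For a permutation not induced by a linear map, the least possible error in such a fit is positive. There are finitely many permutations. So for small $\delta$, the permutation $\tau$ is induced by a linear map $O$, which is orthogonal by Assumption 2. As the $\tilde v^j$ span $\mathbb R^d$,
$$
\|G_*-G_\theta O\|\le C\delta,\qquad\|\Delta(GG^\top)\|\le C\delta. \tag{11}
$$

Now apply the first inequality of (10) to two ideal paths that differ only in their first sample. This gives $\|\Delta F\,F_*^tG_*\|\le C\delta$ for $0\le t<n$. The matrices $X_t=F_\theta^tG_\theta O-F_*^tG_*$ satisfy
$$
X_{t+1}=F_\theta X_t+\Delta F\,F_*^tG_*,
$$
so (11) yields $\|X_t\|\le C\delta$ for $t<n$. It follows that $\|\Delta F\,F_\theta^tG_\theta\|\le C\delta$ for $t<n$.

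We have $\|K_i-K_\theta\|\le\delta_0$, so the choice of cells gives $\|\Delta F\|\le C\delta$. Since $\|\xi_0\|\le D$, inequality (10) also gives $\|\Delta b\|\le C\delta$.

By Lemma 1(a), the quantities
$$
F-(A+BK_i),\qquad GG^\top-EE^\top,\qquad b-(Br_i+E\bar w),\qquad \Gamma B-B
$$
are functions of $\phi$ with Lipschitz constant $C/\lambda$. Therefore
$$
\|\Delta\phi\|\le C\delta+C\|\Delta B\|+(C/\lambda)\|\Delta\phi\|. \tag{12}
$$
For large $\lambda$, this and (9) prove (7).

At the probing step, compare the means of the matched atoms for the probes $\zeta$ and $-\zeta$. We obtain $\varepsilon_i\|\Delta(\Gamma B)\zeta\|\le\delta$ for all $\zeta\in\{-1,1\}^m$. Thus $\|\Delta B\|\le C\delta/\varepsilon_i+(C/\lambda)\|\Delta\phi\|$. Substituting this into (12) proves (8). ∎

The second lemma shows that a blind adversary cannot corrupt the estimate of $B$ unless the atoms are poorly predicted.

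**Lemma 3.** *Let the adversary be blind and $\varepsilon_i=i^{-1/2}$. There is a constant $C_1$, independent of $\eta$, such that for $T\ge2$,*
$$
\mathbb E\sum_i\|\hat B_i-B_*\|^2\le C_1\Big(\mathbb E\sum_i\bar L_i+\log T\Big). \tag{13}
$$

**Proof.** Let $k$ be the last step of learning block $i$ and let $\mathcal G_i$ be the history up to $x_k$. Then
$$
x_{k+1}=y+\varepsilon_iB_*\zeta_i,\qquad y=A_*x_k+B_*\bar u_k+E_*w_k .
$$
Because the adversary is blind, $y$ and $\zeta_i$ are independent given $\mathcal G_i$.

Put $\delta_\theta=\operatorname{dist}(y,\mathcal A_\theta(x_k,\bar u_k))$. The probe moves both the next state and the atoms by at most $C\varepsilon_i$. Hence
$$
\min\{1,\delta_\theta^2\}\le C\big(L_i(\theta)+\varepsilon_i^2\big),\qquad
\|Y_i\|^2\le C\,i\,\big(\bar L_i+1/i\big). \tag{14}
$$

Fix $y$ and $\theta$, and average the matrix $\varepsilon_i^{-1}\psi_\theta(y+\varepsilon_iB_*\zeta;x_k,\bar u_k)\zeta^\top$ over $\zeta$. If $\delta_\theta+\varepsilon_i\sqrt m\,\|B_*\|\le s$, the decoder subtracts the same atom for every $\zeta$, and the average is exactly $B_*$. In all cases the average has norm at most $C$, since $\psi_\theta$ is Lipschitz and $\zeta$ has mean zero. Its distance from $B_*$ is therefore at most $C(\min\{1,\delta_\theta\}+\varepsilon_i)$. Jensen's inequality and (14) give
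$$
\big\|\mathbb E[Y_i\mid\mathcal G_i]-B_*\big\|^2\le C\,\mathbb E[\bar L_i+1/i\mid\mathcal G_i]. \tag{15}
$$

Split $Y_l-B_*$ into this bias and a martingale difference, setting both to zero for blocks that are not counted. Hardy's inequality states that
$$
\sum_i\Big(\frac1i\sum_{l\le i}z_l\Big)^2\le4\sum_lz_l^2 .
$$
With (15), it bounds the contribution of the biases to (13) by $C\,\mathbb E\sum_l(\bar L_l+1/l)$.

By orthogonality and (14), the martingale differences contribute at most
$$
C\,\mathbb E\sum_l l\,(\bar L_l+1/l)\sum_{i\ge l}i^{-2}\le C\,\mathbb E\sum_l(\bar L_l+1/l).
$$
The term with $\hat B_1$ is bounded, and there are at most $T$ blocks. ∎

**Theorem 1.** *Under Assumptions 1 and 2, there are $\lambda_0$ and $C$ such that the following statements hold for all $\lambda\ge\lambda_0$ and $T\ge2$.*

*(a) With $\varepsilon_i=i^{-1/2}$ and $\eta=\min\{1,1/(12C_1)\}$, Algorithm 1 satisfies*
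$$
\mathrm{Reg}^{\rm b}_T\le C\log T .
$$

*(b) With $\varepsilon_i^2=\lambda_0/\lambda$ and $\eta=0$, it satisfies*
$$
\mathrm{Reg}^{\rm a}_T\le C\,(T/\lambda+\lambda\log T).
$$

**Proof.** Let $\Delta_i=\|K_i-K_*\|+\|r_i-r_*\|$. We first bound these errors and then bound the state.

*Step 1: the weights.* For $f\in[0,2]$ we have $e^{-f}\le1-f/3$. Multiplying the normalizing constants of the updates gives
$$
\sum_i\int f_i\,\mathrm dp_i\le-3\log\int e^{-\sum_if_i}\,\mathrm dp_1 .
$$
In a learning block, $\|x_k\|^2+\|u_k\|^2\le C(1+\mathsf d_i)$. For $\|\theta-\theta_*\|\le T^{-1/2}$, the Lipschitz dependence of the atoms on $\theta$ therefore gives
$$
f_i(\theta)\le C(\mathsf d_i+1/T)+2\eta\|\hat B_i-B_*\|^2 .
$$
Restricting the integral to these $\theta$, we obtain
$$
\mathbb E\sum_i\int f_i\,\mathrm dp_i\le C(\mathcal D+\log T)+6\eta\,\mathbb E\sum_i\|\hat B_i-B_*\|^2. \tag{16}
$$

*Step 2: the gains.* The selected cell has mass at least $c$. By Lemma 1(a) and Jensen's inequality,
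$$
\Delta_i^2\le C\int_{\text{cell}}\|\phi_\theta-\phi_*\|^2\,p_i(\mathrm d\theta). \tag{17}
$$

In case (a), insert (13) into (16). Since $L_i\le f_i$ and $6\eta C_1\le\frac12$, the left sides of both (13) and (16) are at most $C(\mathcal D+\log T)$. Boundedness of $\mathcal M$ also gives
$$
\|B_\theta-B_*\|^2\le C\big(f_i(\theta)+\|\hat B_i-B_*\|^2\big).
$$
Combining these facts with (7) and (17) yields
$$
\mathbb E\sum_i\Delta_i^2\le C(\mathcal D+\log T). \tag{18}
$$

In case (b), for any constant probe size $\varepsilon\in(0,1]$, inequalities (8), (16) and (17) yield
$$
\mathbb E\sum_i\Delta_i^2\le C\varepsilon^{-2}(\mathcal D+\log T). \tag{19}
$$

*Step 3: the state.* Let $K^{j_*}$ satisfy (5) for the true model. At the start of a block with state $x$ and safety index $j$, define
$$
\Psi=\beta^{(j_*-j)\bmod M}\,\|x\|^2\,\mathbf 1\{\|x\|>D\}.
$$
Let $\Psi^+$ be its value at the start of the next block. Suppose $\Psi^+>0$. Using (6), we distinguish four cases.

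- If a safety block keeps $j$, then $\Psi^+\le\frac9{16}\Psi$.
- If a safety block advances $j\ne j_*$, the exponent drops by one. Hence $\Psi^+\le\frac12\Psi+2\beta^M\|\omega\|^2$.
- If a safety block advances $j=j_*$, then $\|x^+\|\le\frac12\|x\|+\|\omega\|\le\frac23\|x^+\|+\|\omega\|$. Hence $\Psi^+\le9\beta^M\|\omega\|^2$.
- In learning block $i$, we have $\|x\|\le D<\|x^+\|$ and $\|F^\ell\|\le\frac12+C\Delta_i$. Hence $\|x^+\|\le2\|\omega\|+C\Delta_i$ and $\Psi^+\le8\beta^M\|\omega\|^2+C\Delta_i^2$.

By the choice of $D$, we have $9\beta^MC_0=D^2/4\le\Psi^+/4$. Absorbing this term gives
$$
\Psi^+\le\tfrac34\Psi+C(\mathsf d+\Delta_i^2),
$$
where $\Delta_i$ is omitted for safety blocks. The inequality is trivial if $\Psi^+=0$. Initially $\Psi=0$, so summing over all blocks that start by time $T$ gives
$$
\mathbb E\sum\Psi\le C\Big(\mathcal D+\mathbb E\sum_i\Delta_i^2\Big). \tag{20}
$$

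*Step 4: the regret.* The sum of $\|u_k-\kappa_*(x_k)\|^2$ is at most $C(\Psi+\mathsf d)$ over a safety block and at most $C(\Delta_i^2+\mathsf d_i+\varepsilon_i^2)$ over a learning block. Over a final incomplete block it is at most $C(1+\Psi+\sum_{k<T}\|e_k\|^2)$. By (20),
$$
\mathbb E\sum_{k<T}\|u_k-\kappa_*(x_k)\|^2\le C\Big(1+\mathcal D+\mathbb E\sum_i(\Delta_i^2+\varepsilon_i^2)\Big).
$$

In case (a), inequalities (4) and (18) now give
$$
J_T-T\rho(\theta_*)\le(C-c\lambda)\mathcal D+C\log T .
$$
In case (b), inequalities (4) and (19) give
$$
J_T-T\rho(\theta_*)\le(C\varepsilon^{-2}-c\lambda)\mathcal D+C\varepsilon^{-2}\log T+C\varepsilon^2T .
$$
Take $\lambda_0\ge C/c$, and take $\varepsilon^2=\lambda_0/\lambda$ in case (b). The coefficient of $\mathcal D$ is then nonpositive in both cases. ∎

**Remark 1.** Zhao and You (2023) use a discount factor $\alpha<1$. By summation by parts, Theorem 1(a) bounds the discounted cost against a blind adversary by
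$$
\frac{\rho(\theta_*)}{1-\alpha}+C\log\frac2{1-\alpha},
$$
for all $\alpha$ at once. The discounted version of (2) is smooth at $\alpha=1$, so the value for a known model is $\rho(\theta_*)/(1-\alpha)+O(1)$ as $\alpha\to1$.

## 4 Regret lower bounds

We now show that neither growth rate in Theorem 1 can be improved. The policy may know $T$ in this section.

### 4.1 Two adversaries

Fix $\theta$, and put $F=\Gamma(A+BK)$ and $G=\Gamma E=\lambda ES^{-1}$. Let $v_k\sim\nu$ and $\omega_k\sim\mathcal N(0,I_d)$ be independent fresh draws, and let $\sigma_k\in[0,1]$. Define two adversaries by the conditional distributions of
$$
\begin{aligned}
\gamma^{\rm a}_\theta:&\quad w_k=w^\star(x_k,u_k,v_k),\\
\gamma^{\rm b}_\theta:&\quad w_k=w^\star(x_k,\kappa(x_k),v_k)+\sqrt{\sigma_k}\,\lambda S^{-1}\omega_k .
\end{aligned}
$$
The first is aware and the second is blind. Both play $\nu$ from time $T'=T-k_0$ onward, where $k_0$ is a constant. We assume $T>k_0$, since smaller horizons are covered by the additive constants below. Put
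$$
U_k=\mathbb E\|u_k-\kappa(x_k)\|^2 .
$$
We may assume that all $U_k$ are finite. Otherwise the adversary switches to $\nu$ at the first time $U_k=\infty$, and the regret is infinite.

**Lemma 4.** *Under Assumption 1, for sufficiently large $k_0$ and $\lambda_0$, both adversaries satisfy*
$$
J_T-T\rho(\theta)\ge c\sum_{k<T'}U_k-C\lambda\sum_{k<T'}\sigma_k-C, \tag{21}
$$
*where $\sigma_k=0$ for $\gamma^{\rm a}_\theta$.*

**Proof.** Any coupling gives an upper bound on $W^2$, so (3) gives a lower bound on the stage cost.

For $\gamma^{\rm a}_\theta$, the last term of (3) vanishes. For $\gamma^{\rm b}_\theta$, we use $P\Gamma=P+PES^{-1}E^\top P$. The last two terms of (3) then equal
$$
\|u_k-\kappa(x_k)\|^2_{R+B^\top PB}-\sigma_k\lambda^2\operatorname{tr}S^{-1}.
$$
In both cases,
$$
J_{T'}\ge T'\rho+c\sum_{k<T'}U_k-C\lambda\sum_{k<T'}\sigma_k-\mathbb EV(x_{T'}).
$$
The uniform stability of $F$ also gives $\mathbb E\|x_{T'}\|^2\le C(1+\sum_{k<T'}U_k)$.

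The last $k_0$ steps carry no penalty. Starting from $x$, their expected cost is at least $x^\top P_{k_0}x-C_{k_0}\|x\|$, where $P_{k_0}$ is the $k_0$-step LQR matrix with zero terminal cost. As $k_0$ and $\lambda$ grow, $P_{k_0}$ and $P$ converge to the LQR solution uniformly on $\mathcal M$. For any $\epsilon>0$, we can thus arrange that $V(x)$ exceeds this cost by at most $\epsilon\|x\|^2+C_\epsilon$. A small $\epsilon$ proves (21). ∎

If $\bar w=0$, the system under $\gamma^{\rm b}_\theta$ is
$$
x_{k+1}=(F-BK)x_k+Bu_k+G\big(v_k+\sqrt{\sigma_k}\,\omega_k\big),\qquad k<T'. \tag{22}
$$
We call $\Omega(\theta)=(F-BK,B,G)$ the *apparent model*. The map $\Omega$ is the identity at $1/\lambda=0$. Near any interior point of $\mathcal M$, it therefore has a local inverse that is jointly smooth in its argument and $1/\lambda$.

### 4.2 Logarithmic and linear lower bounds

**Theorem 2.** *Let Assumption 1 hold, let $\bar w=0$ and $\Sigma\succ0$, and suppose that $\mathcal M$ has nonempty interior. There are $\lambda_0,c,C>0$ such that every policy satisfies, for all $\lambda\ge\lambda_0$ and $T\ge2$,*
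$$
\text{(a)}\quad \mathrm{Reg}^{\rm b}_T\ge\frac{c\log T}{\lambda}-C,
\qquad\qquad
\text{(b)}\quad \mathrm{Reg}^{\rm a}_T\ge\frac{cT}{\lambda}-C .
$$

The proof uses perturbations that leave the optimal closed loop unchanged, as in Polderman (1986) and Simchowitz and Foster (2020). Part (a) adapts the van Trees argument (Gill and Levit, 1995), which Ziemann and Sandberg (2022) applied to adaptive LQR.

**Proof.** Choose an interior point $\theta_0=(A_0,B_0,E_0)$ with $A_0$ invertible. Let $P_0,K_0,H_0$ and $F_0=A_0+B_0K_0$ be its LQR quantities. Then $F_0=(I+B_0R^{-1}B_0^\top P_0)^{-1}A_0$ is invertible.

Fix $Z\in\mathbb R^{d\times m}$ with $\|Z\|=1$, and consider the LQR problem for
$$
(A_0-tE_0ZK_0,\ B_0+tE_0Z,\ E_0). \tag{23}
$$
Write $u=K_0x+\tilde u$. The stage cost plus the $P_0$-value of the noiseless next state equals
$$
x^\top P_0x+2t\,\tilde u^\top Z^\top E_0^\top P_0F_0x+\tilde u^\top(H_0+O(t))\tilde u .
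$$
Put $\dot K=-H_0^{-1}Z^\top E_0^\top P_0F_0$, which is nonzero. The minimizer is $\tilde u=(t\dot K+O(t^2))x$, and the Riccati residual at $P_0$ is $-t^2\dot K^\top H_0\dot K+O(t^3)$. Solving the linearized Riccati equation shows that, along (23) and at $1/\lambda=0$,
$$
K=K_0+t\dot K+O(t^2),\qquad
\rho=\rho(\theta_0)-t^2\operatorname{tr}(\dot K^\top H_0\dot KX)+O(t^3). \tag{24}
$$
Here $X=\sum_{k\ge0}F_0^kE_0\Sigma E_0^\top(F_0^k)^\top$, which is positive definite by Assumption 1.

*Proof of (b).* Let $K$ be the minimax gain of $\theta_0$ at penalty $\lambda$, and put
$$
\theta_\pm=(A_0\mp tE_0ZK,\ B_0\pm tE_0Z,\ E_0).
$$
By (24) and the smoothness of $\rho$, for small $t$ and large $\lambda$,
$$
\tfrac12\big(\rho(\theta_+)+\rho(\theta_-)\big)\le\rho(\theta_0)-ct^2. \tag{25}
$$

Let $w_k$ be generated by $\gamma^{\rm a}_{\theta_0}$. Under $\theta_\pm$, let the adversary use
$$
w_k^\pm=w_k\mp tZ(u_k-Kx_k)
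$$
for $k<T'$, and $\nu$ afterwards. Up to time $T'$, the states and inputs have the same distribution under all three models. Also,
$$
\tfrac12\sum_\pm\|w_k^\pm-v_k\|^2=\|w_k-v_k\|^2+t^2\|Z(u_k-Kx_k)\|^2 .
$$
Identity (3) for $\theta_0$ therefore gives
$$
\tfrac12\sum_\pm J_{T'}(\theta_\pm)\ge T'\rho(\theta_0)+(c-\lambda t^2)\sum_{k<T'}U_k-\mathbb EV_{\theta_0}(x_{T'}).
$$

Choose $t^2=c/(2\lambda)$. For large $k_0$ and $\lambda$, the $k_0$-step LQR matrices of $\theta_\pm$ are as close to $P_{\theta_0}$ as we wish. The last $k_0$ steps thus absorb the terminal term, as in Lemma 4. Hence
$$
\tfrac12\sum_\pm J_T(\theta_\pm)\ge T\rho(\theta_0)-C .
$$
Together with (25), this proves (b).

*Proof of (a).* We construct a curve of models along which only suboptimal inputs are informative. For $|t|\le t_0$, define $\theta(t)$ through its apparent model:
$$
\Omega(\theta(t))=(\tilde A(t),\ B_0+tE_0Z,\ E_0),\qquad
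\tilde A'(t)=-E_0ZK(t),\qquad\tilde A(0)=A_0 .
$$
Here $K(t)$ is the minimax gain of $\theta(t)$. This is a smooth ordinary differential equation. For small $t_0$ and large $\lambda$, the curve stays in $\mathcal M$. By (24), $K'(t)$ is then as close to $\dot K$ as we wish.

Draw $t$ from the density $q(t)=t_0^{-1}\cos^2(\pi t/(2t_0))$ on $[-t_0,t_0]$. Use the adversary $\gamma^{\rm b}_{\theta(t)}$ with $\sigma_k=\sigma/(k+1)$, where $0<\sigma\le1$. From now on, expectations and the numbers $U_k$ include the average over $t$.

By (22), the vector $x_{k+1}-A_0x_k-B_0u_k$ lies in the range of $E_0$. Its coordinates are
$$
o_k=m_t(x_k,u_k)+v_k+\sqrt{\sigma_k}\,\omega_k,\qquad \partial_tm_t(x,u)=Z(u-K(t)x).
$$
The likelihood of $(h_k,u_k)$ is therefore a product of smooth positive densities of $o_0,\dots,o_{k-1}$, with respect to a measure that does not depend on $t$.

Let $\mathcal S_k$ be the derivative in $t$ of the logarithm of $q$ times this likelihood. The location score of $v_j+\sqrt{\sigma_j}\,\omega_j$ is a conditional expectation of $\omega_j/\sqrt{\sigma_j}$. It has mean zero and covariance at most $I/\sigma_j$. The terms of $\mathcal S_k$ are thus orthogonal, and
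$$
\mathbb E\,\mathcal S_k^2\le I_k:=1+\int\frac{(q')^2}{q}+\sum_{j<k}\frac{U_j}{\sigma_j}. \tag{26}
$$

Put $\varphi(x)=\dot Kx/(1+\|x\|^2)$. For each fixed $(h_k,u_k)$, integrate by parts in $t$. The boundary terms vanish because $q(\pm t_0)=0$. Since $\varphi$ is bounded, the Cauchy–Schwarz inequality gives
$$
\mathbb E\big[\varphi(x_k)^\top K'(t)x_k\big]
=\mathbb E\big[\varphi(x_k)^\top(u_k-K(t)x_k)\,\mathcal S_k\big]\le C\sqrt{U_kI_k}. \tag{27}
$$

To bound the left side from below, let $\xi_{k+1}=F_{\theta(t)}\xi_k+E_0v_k$ with $\xi_0=0$. This process is bounded. By controllability, its covariance is at least $cI$ for $k\ge n$. Since $K'(t)$ is close to $\dot K$, we have
$$
\mathbb E[\varphi(\xi_k)^\top K'(t)\xi_k]\ge c,\qquad k\ge n.
$$
The function $x\mapsto\varphi(x)^\top K'(t)x$ is Lipschitz. So (27) and $I_k\ge1$ imply
$$
\frac1{I_k}\le C\big(U_k+\mathbb E\|x_k-\xi_k\|^2\big),\qquad n\le k<T'. \tag{28}
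$$

Put $\mathcal U=\sum_{k<T'}U_k$ and $\mathcal H=\sum_{k<T'}1/(k+1)$. Stability of $F_{\theta(t)}$ gives $\sum_{k<T'}\mathbb E\|x_k-\xi_k\|^2\le C(\mathcal U+\sigma\mathcal H)$. Summing (28), and exchanging the order of summation in (26), we obtain
$$
\sum_{n\le k<T'}\frac1{I_k}\le C(\mathcal U+\sigma\mathcal H),\qquad
\sum_{n\le k<T'}\frac{I_k}{(k+1)^2}\le C+\frac{\mathcal U}\sigma\le\frac C\sigma(\mathcal U+\sigma\mathcal H).
$$
The Cauchy–Schwarz inequality now yields
$$
\mathcal H-n\le C(\mathcal U+\sigma\mathcal H)/\sqrt\sigma .
$$
Averaging (21) over $t$ gives
$$
\mathrm{Reg}^{\rm b}_T\ge\big(c\sqrt\sigma-C\lambda\sigma\big)\mathcal H-C .
$$
Choose $\sqrt\sigma=c/(2C\lambda)$. Since $\mathcal H\ge\log T-C$, part (a) follows. ∎

**Remark 2.** The logarithmic rate relies on the nominal distribution being empirical. If $\nu$ is replaced by a centered nondegenerate Gaussian, the proof of (a) applies with $\sigma_k=0$ and $I_k\le C(1+\mathcal U)$. Then (28) gives $T\le C(1+\mathcal U)^2$, and the regret is $\Omega(\sqrt T)$. With an empirical distribution, the adversary must pay for the smoothing that conceals the probe.

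## 5 Examples

This section checks the assumptions analytically.

**Random samples.** Let $N\ge d+2$ samples be drawn independently from a density. Almost surely they are distinct and $\Sigma\succ0$. Their affine dependencies form a subspace of $\mathbf 1^\perp\subset\mathbb R^N$ of dimension $N-d-1$, which is nonzero and proper.

A permutation induced by a linear map of the centered samples must preserve this subspace. Since $N\ge3$, a nonidentity permutation does not act as a scalar on $\mathbf 1^\perp$, so it does not preserve every subspace of this dimension. Preservation is therefore a proper algebraic condition on the samples. Hence Assumption 2 holds almost surely.

**The quadrotor.** The example of Zhao and You (2023) is a planar double integrator with $E=B$, $d=2$ and ten samples from a density. The pair $(A,B)$ is controllable, so $(A+BK^\circ,E)$ is controllable too. Theorem 1 therefore applies to a neighborhood of this model with all entries of $(A,B,E)$ unknown. It also applies to any compact family of controllable models with $E=B$ of full column rank. The nonzero sample mean is allowed.

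**Symmetric samples.** For $N=d+1$ affinely independent samples, every permutation is induced by a linear map. Assumption 2 then fails unless the samples form a regular simplex. The next result shows that the orthogonality condition cannot be dropped.

**Proposition 1.** *Let $n=m=d$, $\bar w=0$ and $\Sigma\succ0$. Suppose that a nonorthogonal matrix $O$ permutes the samples. Let $\mathcal M$ satisfy Assumption 1 and contain $(I,I,I)$ and $(I,I,O)$ in its interior. For every sufficiently large $\lambda$, there is $c_\lambda>0$ such that every policy has $\mathrm{Reg}^{\rm b}_T\ge c_\lambda T-C$.*

**Proof.** Use the local inverses of $\Omega$ to choose $\theta_1,\theta_2\in\mathcal M$ with apparent models $(I,I,I)$ and $(I,I,O)$. Take $\sigma_k=0$. Since $Ov_k\sim\nu$, equation (22) gives the same distribution of states and inputs up to time $T'$ under both models.

We claim that their minimax gains differ. Equations (2) imply
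$$
RK+B^\top PF=0,\qquad P=Q+K^\top RK+F^\top PF-F^\top PEE^\top PF/\lambda .
$$
Suppose that $K_1=K_2$. Then $F=I+K$ is the same for both models, and it is invertible for large $\lambda$. Since $B=I$, the first equation gives $P_1=P_2$. The second then gives $E_1E_1^\top=E_2E_2^\top$. This is impossible for large $\lambda$, because these matrices tend to $I$ and $OO^\top\ne I$.

Consequently, for $1\le k<T'$,
$$
U_k(\theta_1)+U_k(\theta_2)\ge\tfrac12\mathbb E\|(K_1-K_2)x_k\|^2\ge\tfrac12\operatorname{tr}\big((K_1-K_2)\Sigma(K_1-K_2)^\top\big)>0 .
$$
Lemma 4 completes the proof. ∎

## 6 Conclusion

Under the stated assumptions, the guarantee of the Wasserstein minimax controller can be earned on an unknown plant at a logarithmic additional cost, provided the adversary sees each input one step late. If it sees the input immediately, a loss of order $1/\lambda$ per step is unavoidable in general.

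Some limitations remain. The threshold $\lambda_0$ is sufficient, and we do not claim that it is sharp. The two logarithmic bounds match in $T$ but differ by a factor of $\lambda$. The constants can grow quickly with the dimension and the number of samples. The algorithm integrates over the model set, and we do not know whether a model-free Q-learning method attains the same rate.
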